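# Submodularity and curvature: the optimal factor for each player

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f=f_1+\dots+f_m$ be a sum of monotone submodular functions, to be maximized over a matroid. We say that $f_i$ has *outer curvature* at most $c_i$ with respect to $S$ if every set disjoint from $S$ keeps a $1-c_i$ fraction of its value when it is added to $S$. Vondrák proved that the continuous greedy algorithm achieves the factor $\rho(c)=\frac1c(1-e^{-c})$ when a single parameter $c$ works for the whole objective and for all sets, including those that meet the optimum.

We show that neither restriction is needed. Without knowing the $c_i$, one can obtain $\sum_i\rho(c_i)f_i(S)$, up to an arbitrarily small error, for every independent set $S$. The continuous greedy process fails to do this even for $m=1$. We also determine the optimal factor in the value oracle model as a joint function of total curvature and curvature with respect to the optimum.

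## § 1. Introduction

We study the problem
$$\max\{f_1(S)+\dots+f_m(S):S\in\mathcal I\},$$
where $(X,\mathcal I)$ is a matroid with a membership oracle, and each $f_i:2^X\to\mathbb R_+$ is a monotone submodular function with its own value oracle. We write $f=\sum_i f_i$ and denote the optimum by $OPT$. Throughout,
$$\rho(c)=\frac{1-e^{-c}}{c},\qquad \rho(0)=1.$$

**Curvature.** In general, the best factor attainable with polynomially many queries is $1-1/e$ [1, 8]. Conforti and Cornuéjols [4] showed that for total curvature $\kappa$, the greedy algorithm achieves $\rho(\kappa)$ on uniform matroids and $1/(1+\kappa)$ on all matroids. Vondrák [11] introduced the weaker assumption of curvature $c$ *with respect to the optimum*. He proved that the continuous greedy algorithm then achieves $\rho(c)$ on every matroid, and that this is best possible. For total curvature, the optimal factor turned out to be $1-\kappa/e$, as shown by Sviridenko, Vondrák and Ward [10].

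**The question.** Informally, the hypothesis of [11] says that an optimal solution $S^*$ leaves something to be desired. The formal hypothesis is stronger in two ways.

First, it applies also to sets that intersect $S^*$. In particular, the restriction of $f$ to $S^*$ must have total curvature at most $c$. Second, it uses one number for the whole objective. In an allocation problem, a single satiated player can force $c=1$, however little that player contributes.

*Can every term be credited with its own factor $\rho(c_i)$, where $c_i$ depends only on the value retained by sets outside the optimum?*

If the $c_i$ were known and defined as in [11], one could run the continuous greedy algorithm with weights $e^{c_i(t-1)}$, following Feldman [5]. However, they depend on the unknown optimum. One parameter can be guessed, as Filmus and Ward do [6], but guessing $m$ of them takes exponential time.

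The restriction to outside sets is a separate difficulty. For one function and a uniform matroid, it is covered by the greedy analysis of [4]. Chen and Kuhnle [3] use this form of curvature along the trajectory of their algorithms, but beyond cardinality constraints their guarantee replaces $c$ by $\max\{1,c\}$. The analysis in [6] assumes the curvature inequality for all disjoint pairs of independent sets. For general matroids, we know of no earlier guarantee under our hypothesis beyond $1-1/e$ and the greedy factor $1/(1+c)$.

**Our results.** The answer is yes. Let $c(f_i,S)$ be the outer curvature of $f_i$ with respect to $S$. We give a randomized polynomial-time algorithm whose output $A\in\mathcal I$ satisfies
$$\mathbf E[f(A)]\ \ge\ \sum_{i=1}^m\rho\big(c(f_i,S)\big)f_i(S)-\epsilon\,OPT\qquad\text{for every }S\in\mathcal I$$
(Theorem 3.6). For $m=1$, this gives the factor of [11] under a weaker hypothesis. Splitting $f$ into a linear part and a monotone remainder as in [10], it gives $1-\kappa/e$. A new algorithm is needed: for outer curvature $c\to0$, the continuous greedy process can lose $(1-o(1))c$, while $1-\rho(c)\le c/2$ (Proposition 3.7).

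The proof also yields an inequality for the multilinear extension $F$. If $S$ is any random set with marginals $y$, then
$$F(y)\ \ge\ \mathbf E\big[\rho(c(f,S))\,f(S)\big].$$
This refines the bound $F(y)\ge(1-1/e)\mathbf E[f(S)]$ of [1], set by set.

Finally, we determine how the two optimal factors $\rho(c)$ and $1-\kappa/e$ fit together. For $0\le c\le\kappa\le1$, define
$$r(\tau)=\tau\rho(c\tau)+e^{-c\tau}(1-e^{\tau-1})+(1-\kappa)(e^{\tau-1}-\tau),\qquad \sigma(c,\kappa)=\max_{0\le\tau\le1}r(\tau).$$
We prove that $\sigma(c,\kappa)$ is the optimal factor for total curvature $\kappa$ and curvature $c$ with respect to the optimum, in either the outer sense or that of [11] (Theorems 4.1 and 5.1). We have $r(0)=1-\kappa/e$, $r(1)=\rho(c)$ and
$$r'(\tau)=(1-e^{\tau-1})\big((1-c)e^{-c\tau}-(1-\kappa)\big).\tag{1.1}$$
Hence $\sigma$ exceeds both earlier factors exactly when $c<\kappa<1-(1-c)e^{-c}$.

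**Submodular Welfare.** Suppose that items are to be divided among players with submodular utilities $w_i$, and let $(S_1,\dots,S_m)$ be any allocation. Assume that player $i$, holding $S_i$, still values every bundle of other items at a $1-c_i$ fraction of its stand-alone value. Then our algorithm obtains welfare $\sum_i\rho(c_i)w_i(S_i)-\epsilon\,OPT$. Thus the loss of $1/e$ is charged only to the value of the satiated players, and nothing further is assumed about substitution within a player's own bundle.

## § 2. Preliminaries

**Submodular functions.** Let $n=|X|$. All set functions are monotone and submodular, and vanish on $\emptyset$. We write $f_S(T)=f(S\cup T)-f(S)$ and omit braces around singletons.

**Curvature.** The *total curvature* of $f$ is the least $\kappa\in[0,1]$ such that $f_S(j)\ge(1-\kappa)f(j)$ whenever $j\notin S$. The *curvature with respect to $S$* [11] is the least $c\in[0,1]$ such that
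$$f_S(T)+\sum_{j\in S\cap T}f_{(S\cup T)\setminus j}(j)\ \ge\ (1-c)f(T)\qquad\text{for all }T\subseteq X.\tag{2.1}$$
The *outer curvature* $c(f,S)$ is the least $c\in[0,1]$ such that
$$f_S(T)\ge(1-c)f(T)\qquad\text{for all }T\subseteq X\setminus S.$$
Each of these three parameters is at most the preceding one. The function $\rho(c)=\int_0^1e^{-ct}dt$ is decreasing and $\frac12$-Lipschitz.

**Multilinear extension and rounding.** For $y\in[0,1]^X$, let $F(y)$ be the expected value of $f$ on a set that contains each $j$ independently with probability $y_j$. Let $P=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal I\}$. The greedy algorithm maximizes linear functions over $P$. Given $y\in P$, randomized pipage or swap rounding finds in polynomial time a set $A\in\mathcal I$ with $\mathbf E[f(A)]\ge F(y)$ [1, 2].

**Conventions.** In the algorithms, we first delete the loops of the matroid, which increases none of the curvatures. We scale so that $\max_jf(j)=1$, and hence $OPT\ge1$. We assume that $1/\epsilon$ is an integer, and we treat sampling from explicit one-dimensional distributions as exact.

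## § 3. The algorithm

We associate an affine function with each fractional solution. Its value at that solution is at most $F$, and its value at a set $S$ is at least the guarantee we want. Gradient ascent on these functions then gives the result. This scheme is familiar from non-oblivious search and its continuous versions [6, 12, 9], where marginal values are averaged along the segment from $0$ to $y$. We use a different path from $0$ to $y$.

**Arrival times.** Fix one function $f$ and a point $y\in[0,1)^X$. A *schedule* for $y$ is a continuous, piecewise linear, coordinatewise nondecreasing map $a:[0,1]\to\mathbb R^X$ with $a(0)=0$ and $a(1)=y$. Put
$$z_j(t)=\frac{a_j(t)}{1-y_j+a_j(t)}.$$
Then $z(0)=0$ and $z(1)=y$, and the *odds* $z_j/(1-z_j)$ are proportional to $a_j$.

Give the elements independent arrival times $\theta_j\in[0,1]\cup\{\infty\}$ with $\Pr[\theta_j\le t]=z_j(t)$. The finite arrival times are almost surely distinct. Let $R_t=\{j:\theta_j<t\}$, and call $f_{R_{\theta_j}}(j)$ the *gain* of an arriving element $j$. Define
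$$\phi_j(t)=\mathbf E\big[\mathbf 1_{\theta_j<t}\,f_{R_{\theta_j}}(j)\big],\qquad q_j(t)=\mathbf E\big[f_{R_{\min\{\theta_j,t\}}}(j)\big].$$
So $q_j$ counts the gain of $j$ if it has arrived, and its current marginal value otherwise. We measure progress by
$$\psi(t)=\sum_j\big(1-y_j+a_j(t)\big)\phi_j(t).$$

**Lemma 3.1.** *We have $\psi(0)=0$, $\psi(1)=F(y)$ and $\psi(t)\ge\sum_j(1-y_j)\phi_j(t)$. Except at the breakpoints of the schedule,*
$$\psi'(t)=a'(t)\cdot q(t).$$

*Proof.* The gains of the elements of $R_1$ sum to $f(R_1)$. Hence $\psi(1)=\sum_j\phi_j(1)=F(y)$. The value at $0$ and the inequality are immediate.

Let $D_j(t)=\mathbf E[f_{R_t\setminus j}(j)]$. Since $R_t\setminus j$ is independent of $\theta_j$,
$$\phi_j'=z_j'D_j,\qquad q_j=\phi_j+(1-z_j)D_j.$$
The definition of $z_j$ gives $(1-y_j+a_j)z_j'=(1-z_j)a_j'$. Therefore the $j$-th term of $\psi$ has derivative $a_j'\phi_j+a_j'(1-z_j)D_j=a_j'q_j$. $\square$

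The next lemma accounts separately for the elements inside and outside $S$, as in the greedy analysis of [4].

**Lemma 3.2.** *For every $S\subseteq X$, $c\in[c(f,S),1]$ and $t\in[0,1]$,*
$$\sum_{j\in S}q_j(t)+c\sum_{j\notin S}\phi_j(t)\ \ge\ f(S).$$

*Proof.* By submodularity, $f(S\cup R_t)\le f(R_t)+\sum_{j\in S\setminus R_t}f_{R_t}(j)$. Write $f(R_t)$ as a sum of gains and take expectations to obtain
$$\mathbf E[f(S\cup R_t)]\le\sum_{j\in S}q_j(t)+\sum_{j\notin S}\phi_j(t).\tag{3.1}$$
Deleting $S$ from the arrival order can only increase the remaining gains. Hence $f(R_t\setminus S)$ is at least the sum of the gains of its elements. Applying outer curvature to $R_t\setminus S$, we get
$$\mathbf E[f(S\cup R_t)]\ge f(S)+(1-c)\sum_{j\notin S}\phi_j(t).\tag{3.2}$$
The two inequalities prove the lemma. $\square$

**Unknown curvature.** We make the curvature part of the fractional solution. Let $C\subset(0,1]$ be finite, and let $x\in\mathbb R_+^{X\times C}$ satisfy $y_j:=\sum_cx_{jc}<1$ for all $j$. We schedule the mass labeled $c$ uniformly over the *last $c$ units of time*:
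$$a_j(t)=\sum_{c\in C}x_{jc}\,\frac{(t-1+c)_+}{c}.$$
With $q$ and $\phi$ taken from this schedule, define an affine function of $v\in\mathbb R^{X\times C}$ by
$$L_x(v)=\int_0^1e^{t-1}\sum_j\Big[q_j(t)\sum_{c>1-t}\frac{v_{jc}}c+\phi_j(t)\Big(1-\sum_cv_{jc}\Big)\Big]dt.$$
This choice of schedule lets the single weight $e^{t-1}$ serve all values of $c$.

**Lemma 3.3.** *The function $L_x$ has the following properties.*

1. *$L_x(x)\le F(y)$ and $L_x(0)\ge0$.*
2. *If $c\in C$ and $c\ge c(f,S)$, then $L_x(\mathbf 1_{S\times\{c\}})\ge\rho(c)f(S)$.*
3. *In polynomial time, we can sample an unbiased estimate of $\nabla L_x$ whose $(j,c)$ coordinate lies in $[-f(j),f(j)]$.*

*Proof.* Clearly $L_x(0)\ge0$. Since $a_j'(t)=\sum_{c>1-t}x_{jc}/c$, Lemma 3.1 gives
$$L_x(x)\le\int_0^1e^{t-1}\big(\psi'(t)+\psi(t)\big)dt=F(y).$$
For the second property, discard the nonnegative integrand on $[0,1-c]$ and apply Lemma 3.2:
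$$L_x(\mathbf 1_{S\times\{c\}})\ge\int_{1-c}^1e^{t-1}\Big[\frac1c\sum_{j\in S}q_j(t)+\sum_{j\notin S}\phi_j(t)\Big]dt\ge\frac{1-e^{-c}}c\,f(S).$$
Finally,
$$\frac{\partial L_x}{\partial v_{jc}}=\frac1c\int_{1-c}^1e^{t-1}q_j(t)\,dt-\int_0^1e^{t-1}\phi_j(t)\,dt.$$
Estimate each of the two terms by sampling the arrival times and a uniform $t$ in the corresponding interval. Both estimates lie in $[0,f(j)]$. $\square$

**Corollary 3.4.** *If $S$ is a random set with $\mathbf E[\mathbf 1_S]=y$, then $F(y)\ge\mathbf E[\rho(c(f,S))f(S)]$.*

*Proof.* For $\eta\in(0,1)$, let $c_S=\max\{c(f,S),\eta\}$ and $x=(1-\eta)\mathbf E[\mathbf 1_{S\times\{c_S\}}]$. Since $L_x$ is affine, Lemma 3.3 gives
$$F((1-\eta)y)\ge L_x(x)\ge(1-\eta)\mathbf E[\rho(c_S)f(S)].$$
Let $\eta\to0$. $\square$

**Finding the fractional solution.** We use online gradient ascent [13], with projections approximated by Frank–Wolfe steps as in [7]. We include the short analysis. Let $Q\subseteq[0,1]^d$ be a polytope containing $0$ over which we can maximize linear functions. Suppose that each $x\in Q$ has an affine function $L_x$, and that we can sample an unbiased estimate of $\nabla L_x$ in $[-1,1]^d$.

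Algorithm **Ascent**$(Q,L,K)$:

1. Set $x_1=0$. Perform Steps 2 and 3 for $k=1,\dots,K$.
2. Sample an estimate $g_k$ of $\nabla L_{x_k}$. Set $u=x_k+g_k/\sqrt K$ and $w=x_k$.
3. Find $v\in Q$ maximizing $(u-w)\cdot v$. If $(u-w)\cdot(v-w)>d/K$, replace $w$ by $w+(v-w)/K$ and repeat this step. Otherwise, set $x_{k+1}=w$.
4. Return $x_k$ for a uniformly random $k\in\{1,\dots,K\}$.

**Lemma 3.5.** *For each $k$, Step 3 changes $w$ at most $K$ times. For every fixed $v\in Q$, the output $x$ satisfies*
$$\mathbf E[L_x(x)]\ge\mathbf E[L_x(v)]-2d/\sqrt K.$$

*Proof.* Initially $\|u-w\|^2\le d/K$. Each change of $w$ decreases this quantity by more than $2d/K^2-d/K^2=d/K^2$, which proves the first claim. By the stopping condition, every $v\in Q$ satisfies
$$\|x_{k+1}-v\|^2\le\|u-v\|^2+\frac{2d}K\le\|x_k-v\|^2-\frac2{\sqrt K}\,g_k\cdot(v-x_k)+\frac{3d}K.$$
Summing over $k$ gives $\frac1K\sum_kg_k\cdot(v-x_k)\le2d/\sqrt K$. Conditioned on $x_k$, the expectation of $g_k\cdot(v-x_k)$ is $L_{x_k}(v)-L_{x_k}(x_k)$. $\square$

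**Theorem 3.6.** *There is a randomized algorithm, running in time polynomial in $n$, $m$ and $1/\epsilon$, that returns $A\in\mathcal I$ such that for every $S\in\mathcal I$,*
$$\mathbf E[f(A)]\ \ge\ \sum_{i=1}^m\rho\big(c(f_i,S)\big)f_i(S)-2\epsilon\,OPT.$$

*Proof.* Let $C=\{\epsilon,2\epsilon,\dots,1\}$. Each term gets its own labeling of a common fractional solution:
$$Q=\Big\{(x^1,\dots,x^m)\ge0:\ \text{for some }y\in(1-\epsilon)P,\ \ \sum_{c\in C}x^i_{jc}=y_j\ \text{ for all }i,j\Big\}.$$
Here $d=mn/\epsilon$. To maximize a linear function with coefficients $b^i_{jc}$ over $Q$, give element $j$ the weight $\sum_i\max_cb^i_{jc}$ and find a maximum-weight independent set.

Let $L_x(v)=\sum_iL^i_{x^i}(v^i)$, where $L^i$ is the function of Lemma 3.3 for $f_i$. Then $L_x(x)\le F(y)$. Run **Ascent** with $K=(4d/\epsilon)^2$, and round the resulting $y$.

Fix $S\in\mathcal I$. Let $c_i$ be the least element of $C$ that is at least $c(f_i,S)$, and define $v\in Q$ by $v^i=(1-\epsilon)\mathbf 1_{S\times\{c_i\}}$. For every $x\in Q$, Lemma 3.3 gives
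$$L_x(v)\ge(1-\epsilon)\sum_i\rho(c_i)f_i(S)\ge\sum_i\rho\big(c(f_i,S)\big)f_i(S)-\tfrac32\epsilon\,OPT.$$
By Lemma 3.5,
$$\mathbf E[f(A)]\ge\mathbf E[F(y)]\ge\mathbf E[L_x(x)]\ge\mathbf E[L_x(v)]-\epsilon/2.$$
Since $OPT\ge1$, the theorem follows. $\square$

We close the section by showing that the duplicate elements in (2.1) are essential for the analysis in [11]. Recall that the continuous greedy process starts at $y(0)=0$ and follows $y'(t)\in\operatorname{argmax}_{v\in P}v\cdot\nabla F(y(t))$.

**Proposition 3.7.** *For $c\in(0,1)$ and $\beta>0$, there is an instance with outer curvature $c$ with respect to an optimal solution, on which the continuous greedy process ends with*
$$F(y(1))\le\Big(1-\frac c{(1+\sqrt c)^2}+\beta\Big)OPT.$$
*For $c<3-2\sqrt2$ and small $\beta$, this factor is less than $1-c/2\le\rho(c)$.*

*Proof.* Take three blocks $B_1,B_2,B_3$ of size $N$, and write $u_i=|T\cap B_i|/N$. For a small $\eta\in(0,c)$, let
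$$f(T)=\min\{\sqrt c\,u_1+cu_3,\ \sqrt c\}+(1-\eta)u_2+(1-c)u_3.$$
A set is independent if $u_2+u_3\le1$. The set $S^*=B_1\cup B_2$ is optimal, with value $1+\sqrt c-\eta$. For $T\subseteq B_3$, we have $f(T)=u_3$ and $f_{S^*}(T)=(1-c)u_3$. Hence $c(f,S^*)=c$.

Fix $t_0<1/(1+\sqrt c)$. Until time $t_0$, all coordinates of $y$ are at most $t_0$. So as $N\to\infty$, a set sampled from $y$ satisfies $\sqrt c\,u_1+cu_3\le\sqrt c-c/N$ with probability $1-o(1)$, uniformly in this time interval. The partial derivatives of $F$ are therefore $(1-o(1))/N$ on $B_3$, against $(1-\eta)/N$ on $B_2$. Hence the process selects all of $B_3$ until time $t_0$, and $F(y(1))\le1+\sqrt c-ct_0$. Take $\eta$ small and $t_0$ close to $1/(1+\sqrt c)$. $\square$

## § 4. Using both curvatures

We now consider a single function whose total curvature is also bounded. We apply outer curvature to the elements arriving before a time $\tau$, and total curvature to those arriving later.

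**Theorem 4.1.** *Let $0\le c\le\kappa\le1$. Suppose that $f$ has total curvature at most $\kappa$, and $c(f,S^*)\le c$ for some optimal $S^*$. Then in randomized time polynomial in $n$ and $1/\epsilon$, we can find $A\in\mathcal I$ with*
$$\mathbf E[f(A)]\ge(\sigma(c,\kappa)-O(\epsilon))\,OPT.$$

*Proof.* We may assume that $c$ and $\kappa$ are known: $\sigma$ is Lipschitz, so we can try all pairs on an $\epsilon$-grid and keep the best result. Let $\tau\in[0,1]$ maximize $r$. Put $\ell_j=(1-\kappa)f(j)$, which is a lower bound on every marginal value of $j$.

For $y\in[0,1)^X$, use the schedule $a(t)=ty$. The function $\gamma_j(t)=\phi_j(t)-\ell_jz_j(t)$ is nonnegative and nondecreasing, since every gain of $j$ is at least $\ell_j$. Define
$$p_j(t)=\begin{cases}c\,\phi_j(t),&t\le\tau,\\ c\,\phi_j(\tau)+\gamma_j(t)-\gamma_j(\tau),&t>\tau,\end{cases}\qquad \Lambda_t(v)=v\cdot q(t)+(\mathbf 1-v)\cdot p(t).$$

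We claim that $\Lambda_t(\mathbf 1_{S^*})\ge OPT$ for all $t$. For $t\le\tau$, this is Lemma 3.2. For $t>\tau$, total curvature gives
$$\mathbf E[f(S^*\cup R_t)]\ge\mathbf E[f(S^*\cup R_\tau)]+\sum_{j\notin S^*}\ell_j\big(z_j(t)-z_j(\tau)\big).$$
The claim follows by applying (3.1) at time $t$ and (3.2) at time $\tau$.

Next we bound $\Lambda_t(y)$. Since $(1-y_j+ty_j)z_j(t)=ty_j$, we have
$$\sum_j(1-y_j+ty_j)\gamma_j(t)=\psi(t)-t\,\ell\cdot y.$$
As $t\gamma_j(t)$ is nondecreasing, for $t>\tau$ this implies
$$\sum_j(1-y_j)\big(\gamma_j(t)-\gamma_j(\tau)\big)\le\psi(t)-\psi(\tau)-(t-\tau)\,\ell\cdot y.$$
Together with Lemma 3.1, we obtain
$$\Lambda_t(y)\le\begin{cases}\psi'(t)+c\,\psi(t),&t\le\tau,\\ \psi'(t)+\psi(t)-(1-c)\psi(\tau)-(t-\tau)\,\ell\cdot y,&t>\tau.\end{cases}\tag{4.1}$$

Set $W=1-e^{\tau-1}$ and $b=\int_\tau^1(t-\tau)e^{t-1}dt=e^{\tau-1}-\tau$. Define
$$\omega(t)=\begin{cases}(1-cW)e^{c(t-\tau)},&t\le\tau,\\ e^{t-1},&t>\tau,\end{cases}\qquad L_y(v)=\int_0^1\omega(t)\Lambda_t(v)\,dt+b\,\ell\cdot v.$$
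When we integrate (4.1), the terms in $\ell\cdot y$ cancel, and
$$L_y(y)\le(1-cW)\psi(\tau)+\psi(1)-(1-W)\psi(\tau)-(1-c)W\psi(\tau)=F(y).$$
On the other hand, $\int_0^1\omega=\tau\rho(c\tau)+e^{-c\tau}W$ and $\ell\cdot\mathbf 1_{S^*}\ge(1-\kappa)OPT$. Therefore
$$L_y(\mathbf 1_{S^*})\ge r(\tau)\,OPT=\sigma(c,\kappa)\,OPT.$$
Also $L_y(0)\ge0$.

It remains to estimate $\nabla L_y=\int_0^1\omega(q-p)\,dt+b\ell$. The number $p_j(t)$ is the expectation of a variable in $[0,f(j)]$. This variable is $c$ times the gain of $j$ if $\theta_j<\min\{t,\tau\}$, the gain minus $\ell_j$ if $\tau\le\theta_j<t$, and zero otherwise. Moreover, $\int\omega+b\le\tau+W+b=1$. So by sampling $t$ with density proportional to $\omega$, we get an unbiased estimate in $[-1,1]^X$.

Run **Ascent** with $Q=(1-\epsilon)P$ and $K=(2n/\epsilon)^2$, and round its output. Lemma 3.5 with $v=(1-\epsilon)\mathbf 1_{S^*}$ completes the proof. $\square$

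## § 5. Proof of optimality

The lower bound holds even under the stronger hypothesis (2.1). Consequently, the two notions of curvature with respect to the optimum have the same approximation threshold.

**Theorem 5.1.** *Fix $0<c\le\kappa\le1$ and $\beta>0$. Consider functions of total curvature at most $\kappa$ and curvature at most $c$ with respect to an optimal solution. On this class, achieving the factor $\sigma(c,\kappa)+\beta$ in expectation requires $e^{\Omega(n)}$ value queries, even for a uniform matroid.*

We hide the optimum among identical-looking elements, as in [8], and add a linear function to control total curvature, as in [10]. The main task is to choose a profile that respects both curvature bounds.

*Proof.* Since $\sigma$ is continuous, we may first decrease both parameters slightly. It is therefore enough to assume $0<c<\kappa<1$, and to construct instances of curvature at most $c+\delta$ with respect to the optimum, for arbitrarily small $\delta>0$.

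**Construction.** Let $\tau=\frac1c\ln\frac{1-c}{1-\kappa}$, which may exceed $1$. Define
$$h(t)=\begin{cases}e^{-ct},&t\le\tau,\\ 1-\kappa+ce^{-c\tau}e^{\tau-t},&t\ge\tau,\end{cases}\qquad H(t)=\int_0^th.$$
The function $h$ is continuously differentiable, decreases from $1$ to $1-\kappa$, and satisfies
$$h+h'=\max\{(1-c)h,\ 1-\kappa\}.\tag{5.1}$$
Direct integration gives $H(1)=r(\min\{\tau,1\})$, which equals $\sigma(c,\kappa)$ by (1.1).

Let $G(t)=H(t)-(1-\kappa)t$. This function is strictly increasing, concave and bounded. By (5.1), $G'+G''$ is nonnegative and nonincreasing, and vanishes for $t\ge\tau$. In particular, $G(\tau)+G'(\tau)=G(\infty)$.

Fix $0<\delta<\min\{\tau,\frac12\}$. For $(x,t)\in[0,1]\times\mathbb R_+$, put
$$s=t+\min\{x,\delta\},\qquad \xi=(x-\delta)_+,\qquad g(x,t)=G(s)+\xi G'(s).$$
Then
$$\partial_xg=G'(s),\qquad \partial_tg=(1-\xi)G'(s)+\xi\,(G'+G'')(s).$$
Both derivatives are nonincreasing in $x$ and in $t$, and $0\le\partial_tg\le\partial_xg\le\kappa$.

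Choose a constant $M$ with $G(M)>G(\tau)+(1-\delta)G'(\tau)$, and let
$$\Phi(x,t)=\min\{g(x,t),G(M)\}+(1-\kappa)(x+t).$$
Since $G+(1-\delta)G'$ is nondecreasing, the cap $G(M)$ can be reached only where $s>\tau$.

**The instance.** Let $k\ge2$ be large and $n=\lceil2(M+1)/\delta\rceil k$. Choose $S^*$ uniformly among the $k$-subsets of $X$. We maximize
$$f(T)=\Phi\Big(\frac{|T\cap S^*|}k,\frac{|T\setminus S^*|}k\Big)$$
subject to $|T|\le k$. The function $f$ is monotone and submodular, by the properties of $g$ and because truncation preserves these properties. Its marginal values lie in $[(1-\kappa)/k,1/k]$, so its total curvature is at most $\kappa$. Since $\partial_xg\ge\partial_tg$, the set $S^*$ is optimal, and
$$OPT=H(\delta)+(1-\delta)h(\delta)\ge1-\delta.$$

**Curvature.** In the region $x\ge\delta$, both one-sided partial derivatives of $\Phi$ in each variable are at least $(1-c)h(s)$, where $s=t+\delta$. Below the cap, they are at least $h(s)+h'(s)$, and we use (5.1). At the cap, they are at least $1-\kappa$, which suffices because $s>\tau$. Furthermore, $h'\ge-h$ implies $h(t+\delta)\ge e^{-\delta}h(t)$. Thus these derivatives are at least $\lambda h(t)$, where $\lambda=(1-c)e^{-\delta}\ge1-c-\delta$.

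Let $T$ have coordinates $(x,t)$. Integrating in the second variable gives $f_{S^*}(T)\ge\lambda H(t)$. Since $1-1/k\ge\delta$, each of the $xk$ elements $j\in S^*\cap T$ satisfies $f_{(S^*\cup T)\setminus j}(j)\ge\lambda h(t)/k$. So the left side of (2.1) is at least $\lambda(H(t)+xh(t))$.

Finally, $g(0,t)=G(t)$ and $\partial_xg\le G'(t)$ imply $f(T)\le H(t)+xh(t)$. Hence the curvature with respect to $S^*$ is at most $c+\delta$.

**Analysis.** The function $f_0(T)=\Phi(0,|T|/k)$ does not depend on $S^*$. We have $f(T)=f_0(T)$ whenever $|T\cap S^*|\le\delta k$. The same holds whenever $|T|\ge(M+1)k$, because both functions have then reached the cap. For a fixed smaller set $T$, we have $\mathbf E|T\cap S^*|\le\delta k/2$. Hoeffding's inequality for sampling without replacement gives
$$\Pr[f(T)\ne f_0(T)]\le e^{-\delta^2k/2}.$$

Consider an algorithm making at most $N$ queries, counting its output as one of them. Fix its random bits and run it on $f_0$. With probability at least $1-Ne^{-\delta^2k/2}$ over $S^*$, its run on $f$ is identical. In that case its output has value at most $\Phi(0,1)\le H(1)=\sigma(c,\kappa)$. Averaging over the random bits, for some $S^*$ the expected approximation factor is at most
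$$\frac{\sigma(c,\kappa)}{1-\delta}+Ne^{-\delta^2k/2}.$$
For small $\delta$, this is less than $\sigma(c,\kappa)+\beta$ unless $N=e^{\Omega(n)}$. $\square$

The case $\kappa=1$, where $\sigma(c,1)=\rho(c)$, is the lower bound of [11]. It also shows that Theorem 3.6 is optimal for every fixed list of curvature bounds $c_1,\dots,c_m\in(0,1]$ and optimal values $o_1,\dots,o_m>0$. Take independent hard instances on disjoint ground sets, scale the $i$-th to have optimum $o_i$, and use the direct sum of the matroids. The analysis above applies to each summand. Hence, for every fixed $\beta>0$, polynomially many queries yield expected value at most $\sum_i(\rho(c_i)+\beta)o_i$.
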